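# When the information ratio test has no power: A classification of copula models for censored survival data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information ratio (IR) test compares the trace $\operatorname{tr}(S^{-1}V)$, formed from two information matrices, with the number $p$ of parameters. We ask for which copula models this trace equals $p$ whatever the true copula is. For right-censored data, in any dimension and for any $p$, we show that this happens exactly when the likelihood is, near a generic parameter value, a product of factors that are affine in separate blocks of parameters. For bivariate copulas we make the condition explicit. Smooth nonlinear families can satisfy it, but analytic ones cannot. We also study when the asymptotic null variance of the IR statistic vanishes. This is governed by a Laplace-type equation, which has nonlinear analytic solutions under every fixed censoring distribution. For the wrapped Cauchy copula with complete data, the statistic has an exponential limit at rate $n$, and the nominal 5% normal rule has asymptotic size 14.1%.

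## 1 Introduction

Let $f(\theta;x)$ be a likelihood with a $p$-dimensional parameter, and let $\ell=\log f$. Two differentiations give
$$-\nabla^2\ell=\nabla\ell\,\nabla\ell^{\top}-\nabla^2f/f. \tag{1}$$
In a correct model the last term has mean zero. The sensitivity matrix $S=E(-\nabla^2\ell)$ then equals the variability matrix $V=E(\nabla\ell\,\nabla\ell^\top)$.

White (1982) turned this identity into a specification test. Presnell and Boos (2004) and Zhou, Song and Thompson (2012) reduced the comparison to the number $\operatorname{tr}(S^{-1}V)$, which is also the penalty of Takeuchi (1976). Other comparisons were developed by Golden et al. (2016) and Golden and Hosseinpourkhoshkbari (2026). Tests of this type were brought to copulas by Huang and Prokhorov (2014), Schepsmeier (2013), Zhang et al. (2016) and Prokhorov, Schepsmeier and Zhu (2019).

Our starting point is Zhou (2021), who verified $S=V$ for censored copula likelihoods and derived the limiting distribution of the IR statistic. A related test is due to Sun, Cheng and Ding (2023). Zhou's theory allows any $p$, but her numerical work has $p=1$, and she leaves the behavior for $p>1$ to future study.

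Equation (1) suggests two elementary ways for the test to fail. If $f$ is affine in $\theta$, as for the Farlie–Gumbel–Morgenstern (FGM) copula, then $S=V$ for all data. If $f$ is a product of affine functions of separate parameters, then $S$ is diagonal and has the same diagonal as $V$. The trace is again $p$, although now $S\ne V$ in general. Since the trace imposes a single equation on two matrices, one might expect many further kinds of cancellation.

Our first contribution is to show that, in the presence of censoring, there are no others. Censoring is what drives the proof. Comparing a failure with a censoring at the same time yields a rank-one change in $V$ that leaves $V-S$ untouched, and these changes force the product structure.

Our second contribution concerns the null variance, by whose square root the IR statistic is standardized. We show that it can vanish in nonlinear models with $p=2$, under any prescribed censoring distribution. The curvature that governs this is known in information geometry (Amari, 1985; Komaki, 1996). We are not aware of an earlier classification of the models in which the trace is constant, or of an earlier treatment of the degenerate null distribution.

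Section 2 introduces the model, and Section 3 states the classification. Section 4 treats the null variance. Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

## 2 The Information Ratio in the Presence of Censoring

### 2.1 Likelihood function

Let $T_1,\dots,T_d$, $d\ge2$, be event times with continuous survival functions $H_r$, and put $Y_r=H_r(T_r)$. The distribution function of $Y$ is the true survival copula. The censoring times are independent of the event times. Applying $H_r$ to them gives a vector $Z\in[0,1)^d$, whose law $G$ we call the censoring distribution. Complete data correspond to $Z=0$. The observation is $x(Y,Z)$, where
$$x(y,z)=(u,\delta),\qquad u_r=\max(y_r,z_r),\qquad \delta_r=1\{y_r\ge z_r\}.$$
It lies in $\mathcal X=(0,1)^d\times\{0,1\}^d$.

Let $\{C_\theta:\theta\in\Theta\}$ be the assumed family, with densities $c_\theta$. Write $\partial_r=\partial/\partial u_r$, and let $e_r$ be the $r$-th unit vector. The likelihood is
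$$f(\theta;u,\delta)=\Big(\prod_{r:\delta_r=1}\partial_r\Big)C_\theta(u).$$
The symbol $\nabla$ denotes differentiation in $\theta$, as do subscripts $i,j,k,l$ on $f$, $\ell$ and other scalar functions of $\theta$. Put
$$s=\nabla\ell,\qquad \Delta=\nabla^2f/f .$$

We use the following regularity conditions.

- **R1** $\Theta\subset\mathbb R^p$ is open and connected, $C_\theta(u)$ is infinitely differentiable on $\Theta\times(0,1)^d$, and $c_\theta>0$.
- **R2** For each $\theta$, the $p$ components of $\nabla C_\theta$ are linearly independent functions of $u$.
- **R3** Fix $r$ and $u_r$, and let $u_q\to1$ for all $q\ne r$. Then $C_\theta\to u_r$ and $\partial_rC_\theta\to1$, and the first two $\theta$-derivatives of both functions tend to zero.
- **R4** Under the model, $ss^\top$ and $\Delta$ are integrable. Both $s$ and $\Delta$ have conditional mean zero given the censoring times and any one pair $(u_r,\delta_r)$.

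Conditions R3 and R4 are differentiated forms of the fact that the margins are free of $\theta$. Condition R4 implies $S=V$ under the model. We denote this common value by $I(\theta,G)$.

### 2.2 Information ratio

For a distribution $\mu$ on $\mathcal X$, set
$$V=\int ss^\top d\mu,\qquad A=\int\Delta\,d\mu,\qquad S=V-A .$$
We call $\theta$ *stationary* if $\int s\,d\mu=0$. At such a point the information ratio is
$$R=\operatorname{tr}(S^{-1}V)=p+\operatorname{tr}(S^{-1}A).$$
If $\mu$ is the true law of the observation, we write $R^*$. If $\mu$ is the empirical law of $n$ points of $\mathcal X$, we write $R_n$. The IR statistic is $R_n$, computed from Kaplan–Meier pseudo-observations at the pseudo maximum likelihood estimator $\hat\theta$ of Shih and Louis (1995).

**Definition 1.** The family is *blind* if $R^*=p$ for every true copula, every censoring distribution, and every stationary $\theta$ at which the expectations exist and $S$ is positive definite.

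**Definition 2.** The family is *linear* if $C_\theta=C_{\theta_0}+\sum_{j=1}^pt_j(\theta)B_j$ for fixed functions $B_j$. The likelihood *factorizes* on an open set of parameters if there are smooth coordinates $t=(t^1,\dots,t^m)$, split into blocks and ranging over a box around $0$, in which
$$f(t;x)=f(0;x)\prod_{\alpha=1}^m\{1+t^\alpha\cdot b_\alpha(x)\}\qquad\text{for all }x\in\mathcal X. \tag{2}$$

## 3 Classification of Blind Families

**Theorem 1.** Under R1–R4, the following are equivalent.

(a) The family is blind.

(b) $R_n=p$ for all $n$, all $x_1,\dots,x_n\in\mathcal X$, and every stationary point at which $S$ is positive definite.

(c) Every point of some open dense subset of $\Theta$ has a neighborhood on which the likelihood factorizes.

The proof is in Appendix A. Statement (b) does not depend on how the margins are estimated. It also says that Takeuchi's penalty equals Akaike's on every censored sample.

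**Remark 1.** To deduce (c) from (a), we use only censoring distributions with finite support and true densities $c_\theta+\varepsilon\eta$, where $\eta$ is smooth with compact support and $\varepsilon$ is arbitrarily small. Thus a family that violates (c) has alternatives arbitrarily close to the model with $R^*\neq p$.

For two event times, factorization can be read from the copula function. We call a family *analytic* if $C_\theta(u)$ is real-analytic on $\Theta\times(0,1)^d$.

**Theorem 2.** Let $d=2$ and assume R1–R4.

(i) The likelihood factorizes in the coordinates $t$ if and only if
$$C_t(u)=C_0(u)\prod_{\alpha=1}^m\{1+t^\alpha\cdot b_\alpha(u)\},$$
where the smooth vector functions $b_\alpha$ satisfy the following at every $u$ and for all $\alpha\ne\beta$:

- **F1** For each $r=1,2$, at least one of $\partial_rb_\alpha$ and $\partial_rb_\beta$ is zero.
- **F2** If $\partial_1b_\alpha\neq0$ and $\partial_2b_\beta\ne0$, then $\partial_1\partial_2\log C_0=0$.

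(ii) An analytic family is blind if and only if it is linear.

The proof is in Appendix B.

## 4 Degeneracy of the Null Distribution

In this section the family is bivariate, analytic and correctly specified, and R1–R4 hold. Then $I=I(\theta,G)$ is positive definite for every $G$; see Appendix C.

Under her regularity conditions, Zhou (2021, Theorem 3 and Appendix C) shows that $\hat\theta-\theta$, $S_n-I$ and $V_n-I$ are $O_p(n^{-1/2})$, where $S_n,V_n$ are the sample matrices at $\hat\theta$. She also shows that $\sqrt n(R_n-p)\to N(0,\sigma_R^2)$ with $\sigma_R^2=\operatorname{Var}(h_R)$. After terms are collected, her influence function has the form
$$h_R=\operatorname{tr}(I^{-1}\Delta)-v\cdot s+\omega_1+\omega_2. \tag{3}$$
Here $v$ is a constant vector, and $\omega_r$ depends only on the observed time and indicator of the $r$-th event.

**Definition 3.** The family is *harmonic* at $(\theta,G)$ if, for some $v\in\mathbb R^p$,
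$$\operatorname{tr}\{I(\theta,G)^{-1}\nabla^2C_\theta(u)\}=v\cdot\nabla C_\theta(u)\qquad\text{for all }u .$$

In the language of Amari (1985) and Komaki (1996), the model has zero mean curvature for the mixture connection. For $p=1$, a family that is harmonic at every $\theta$ is linear. For $p=2$ this is no longer so.

**Theorem 3.**

(i) Suppose that the results of Zhou just quoted apply, that the terms in (3) are square integrable, and that $I(\cdot,G)$ is differentiable. If $\sigma_R=0$, the family is harmonic at $(\theta,G)$. If it is harmonic at $(\theta',G)$ for all $\theta'$ near $\theta$, then $R_n-p=O_p(n^{-1})$.

(ii) For every censoring distribution $G$, there is a nonlinear analytic two-parameter copula family that is harmonic at $(\theta,G)$ for every $\theta$.

(iii) Suppose that the family extends analytically to a neighborhood of $\Theta\times\{(1,1)\}$, with $c_\theta(1,1)>0$. If it is harmonic at $(\theta,G)$ for all $\theta$ and all $G$, then it is linear.

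The proof is in Appendix C. Part (ii) shows that no choice of censoring distribution protects the normal approximation in all nonlinear models.

## 5 Examples

**Example 1 (nonlinear and blind).** Take smooth functions $b_1,b_2$ with compact support in $(0,1)^2$. Let $b_1=1$ on one open disc and $b_1=-1$ on another. Let $b_2$ be supported in the union of the discs and be nonzero somewhere in each. For small $t$,
$$C_t(u)=u_1u_2\{1+t_1b_1(u)\}\{1+t_2b_2(u)\}$$
is a copula. The gradients of $b_1$ and $b_2$ are never nonzero together, so F1 and F2 hold. Hence $R_n=2$ on every censored sample.

The family is not linear, because $b_1b_2$ is not a linear combination of $b_1$ and $b_2$. By Lemma 1 below, $S\ne V$ for some true copulas. The matrices therefore show a misspecification that the trace discards.

**Example 2 (blind only without censoring).** Let $P_1,P_2$ be the Legendre polynomials of degrees one and two on $[0,1]$. By orthogonality,
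$$c_t(u)=\{1+t_1P_1(u_1)P_1(u_2)\}\{1+t_2P_2(u_1)P_2(u_2)\},\qquad |t_1|,|t_2|<1,$$
is a copula density. It is a product of affine factors, so $R_n=2$ on every complete sample. The family is analytic and nonlinear, so by Theorem 2 it is not blind once censoring is allowed.

**Example 3 (higher dimension).** For $d=4$, two independent FGM pairs form a nonlinear analytic family that satisfies (2). Thus Theorem 2(ii) does not extend to all $d$.

**Example 4 (a degenerate test).** The wrapped Cauchy copula (Wehrly and Johnson, 1980; Kato, 2009) has density
$$c_z(u)=\frac{1-|z|^2}{|e^{2\pi\mathrm i(u_1-u_2)}-z|^2},\qquad z\in\mathbb C,\ |z|<1,$$
so $p=2$. For complete data with rank-based pseudo-observations $\hat U_j$ and estimator $\hat z$, put
$$w_j=e^{2\pi\mathrm i(\hat U_{j1}-\hat U_{j2})},\qquad \zeta_j=\frac{w_j-\hat z}{1-\bar{\hat z}w_j},\qquad m_n=\Big|\frac1n\sum_{j=1}^n\zeta_j^2\Big| .$$

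**Theorem 4.** For complete data, the wrapped Cauchy family is harmonic at every $z$. Whenever $m_n<1$,
$$R_n=2+\frac{4m_n^2}{1-m_n^2}.$$
Under the model, $n(R_n-2)$ converges in distribution to $4\mathcal E$, where $\mathcal E$ is standard exponential.

The proof is in Appendix D. The limit has standard deviation 4. The normal rule that rejects when $n|R_n-2|/4>1.96$ therefore has asymptotic size $e^{-1.96}\approx0.141$.

## 6 Concluding Remarks

Under censoring, the IR test is powerless for exactly one reason: the model is assembled from linear models with separate parameters. If such a family is nonlinear, a comparison of the full matrices retains information that the trace loses. Harmonic families present a different difficulty, since there the normal reference distribution fails. Both conditions can be checked from the model before any data are seen.

Two questions remain open. We have not classified the families with $R_n\equiv p$ on complete samples only, a strictly larger class by Example 2. We also do not know whether Theorem 3(iii) holds without analyticity at the corner $(1,1)$.

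## Appendix

### A Proof of Theorem 1

Fix $\theta$. Let $\mathcal H$ be the finite-dimensional space of functions on $\mathcal X$ spanned by the entries of $s$, $ss^\top$ and $\Delta$. For a linear functional $\Lambda$ on $\mathcal H$, put
$$V(\Lambda)=\Lambda(ss^\top),\qquad A(\Lambda)=\Lambda(\Delta),\qquad S(\Lambda)=V(\Lambda)-A(\Lambda).$$
Call $\Lambda$ stationary if $\Lambda(s)=0$. We show that (a), (b) and (c) are all equivalent to the following statement.

> **(B)** For every $\theta$ and every stationary $\Lambda$ with $S(\Lambda)$ invertible, $\operatorname{tr}\{S(\Lambda)^{-1}A(\Lambda)\}=0$.

A change of coordinates transforms $\Delta$ by a congruence and adds combinations of scores. Hence neither $\mathcal H$ nor (B) depends on the coordinates.

We use two consequences of R3. First, every $\psi\in\mathcal H$ satisfies
$$\psi(u,0)\to0,\qquad\psi(u,e_r)\to0\qquad\text{as }u_q\to1\text{ for all }q\neq r. \tag{4}$$
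Second, an additive function $\sum_ra_r(u_r)$ that tends to zero in each of these $d$ limits is identically zero, since the $r$-th limit shows that $a_r$ is constant.

The first lemma shows that, under a suitable $G$, the true copula can move the moments in every direction.

**Lemma 1.** There is a censoring distribution $G$ with finite support in $(0,1)^d$ with the following property. Put $\bar\psi(y)=\int\psi\{x(y,z)\}\,G(dz)$. Every linear functional on $\mathcal H$ has the form $\psi\mapsto\int\bar\psi\,\eta\,dy$, where $\eta$ is smooth, has compact support in $(0,1)^d$, and has zero one-dimensional margins. Moreover, $I(\theta,G)$ is positive definite.

*Proof.* Fix $r$ and $z$, and let $y_q\ne z_q$ for $q\ne r$. Let $(u,\delta)$ be the value of $x(y,z)$ when $y_r<z_r$. As $y_r$ crosses $z_r$, the function $\psi\{x(y,z)\}$ and its derivative in $y_r$ jump by
$$J_r(y,z)=\psi(u,\delta+e_r)-\psi(u,\delta),\qquad J_r'(y,z)=\partial_r\psi(u,\delta+e_r).$$

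We claim that if these jumps are independent of $y$ for all $r$ and $z$, then $\psi=0$. Consider two values of $z$ with the same $z_r$. They give the same jumps when each $y_q$, $q\ne r$, exceeds both values of $z_q$. Hence the jumps depend on $z_r$ only.

Now take $y_q<z_q$ and let $z_q\to1$ for all $q\neq r$. By (4), $J_r=0$. Every $(u,\delta)$ with $\delta_r=0$ arises from some $(y,z)$, so $\psi$ does not depend on $\delta$. The statement about $J_r'$ then says that $\partial_r\psi$ depends on $u_r$ only. Thus $\psi$ is additive, and it vanishes by (4). This proves the claim.

The differences $J_r(y,z)-J_r(y',z)$ and $J'_r(y,z)-J'_r(y',z)$ are linear functionals of $\psi$. By the claim they span the dual of $\mathcal H$. Choose a basis among them, involving levels $z^1,\dots,z^N$. These functionals are locally continuous in $z$. After a small perturbation we may therefore assume that $z_r^1,\dots,z^N_r$ are distinct for each $r$. Let $G$ be uniform on these levels.

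Suppose that $\int\bar\psi\,\eta\,dy=0$ for all admissible $\eta$. Take $\eta=\partial_r\partial_q\varphi$, with $r\ne q$ and $\varphi$ a test function. Then all mixed second derivatives of $\bar\psi$ vanish as distributions, so $\bar\psi$ is additive almost everywhere. Its jumps, and those of $\partial_r\bar\psi$, across $y_r=z^k_r$ are thus independent of the other coordinates. Only the level $z^k$ contributes to these jumps. All the basis functionals therefore vanish at $\psi$, and $\psi=0$.

It follows that the functionals $\int\bar\psi\,\eta\,dy$, which form a linear space, exhaust the dual of $\mathcal H$. Finally, if $\psi=w\cdot s$ vanishes almost surely under the model, then $\bar\psi=0$ almost everywhere. Hence $\psi=0$, and $w=0$ by R2. ∎

For $(u,\delta)$ with $\delta_r=0$, call
$$\lambda(\theta)=\ell(\theta;u,\delta+e_r)-\ell(\theta;u,\delta)$$
a *log-hazard*, and call $\xi=\nabla\lambda$ a *hazard score*. The next computation is a local, multivariate relative of the hazard representation of Fisher information in Efron and Johnstone (1990).

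**Lemma 2.** The hazard scores span $\mathbb R^p$. For each hazard score $\xi$, there is a stationary functional $\Lambda_\xi$ with $V(\Lambda_\xi)=\xi\xi^\top$ and $A(\Lambda_\xi)=0$.

*Proof.* For $\delta=0$ we have $e^\lambda=\partial_r\log C_\theta$. If $w$ is orthogonal to all hazard scores, then $w\cdot\nabla\log C_\theta$ is therefore constant in $u$. It is zero by (4), and $w=0$ by R2.

Let a prime denote evaluation at $(u,\delta+e_r)$, so that $f'=\partial_rf$ and $\xi=s'-s$. Define
$$\Lambda_\xi(\psi)=\psi'-\partial_r(f\psi)/f',$$
where $f\psi$ is evaluated at $(u,\delta)$. Since $fs=\nabla f$ and $f\Delta=\nabla^2f$, this functional annihilates $s$ and $\Delta$. Also
$$\partial_r(fss^\top)=\partial_r(\nabla f\nabla f^\top/f)=f'\,(s's^\top+ss'^\top-ss^\top).$$
Hence $\Lambda_\xi(ss^\top)=(s'-s)(s'-s)^\top$. ∎

**Lemma 3.** Let $\Xi\subset\mathbb R^p$ contain the standard basis, and put $\mathcal K=\operatorname{span}\{\xi\xi^\top:\xi\in\Xi\}$. Join $i\neq j$ by an edge if $\xi_i\xi_j\ne0$ for some $\xi\in\Xi$. Let $A$ be symmetric, with $\operatorname{tr}(K^{-1}A)=0$ for all invertible $K\in\mathcal K$. Then $A_{ij}=0$ whenever $i$ and $j$ lie in the same connected component, including $i=j$.

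*Proof.* The space $\mathcal K$ contains all diagonal matrices, so $A_{ii}=0$. Choose $M\in\mathcal K$ whose off-diagonal entries are nonzero exactly on the edges; a generic element will do. Take $K=D^{-1}-\varepsilon M$, with $D=\operatorname{diag}(\tau_1,\dots,\tau_p)$ invertible. Expansion in $\varepsilon$ gives
$$\operatorname{tr}\{D(MD)^kA\}=0$$
for every $k$, identically in $\tau$.

Let $i=j_0,\dots,j_k=j$ be a shortest path. The coefficient of $\tau_{j_0}\cdots\tau_{j_k}$ is a sum over the orderings of these vertices in which consecutive vertices are adjacent. A shortest path has no chords, so only the path and its reverse contribute. The coefficient is $2M_{j_0j_1}\cdots M_{j_{k-1}j_k}A_{ij}$, and hence $A_{ij}=0$. ∎

**Lemma 4.** Let $g(\theta;x)$ be smooth in $\theta$ on a connected open set, with linearly independent first derivatives $g_k$. Suppose that at each $\theta$, every $g_{ij}$ is a linear combination of the $g_k$, as a function of $x$. Then
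$$g(\theta;x)=g(\theta_0;x)+t(\theta)\cdot\nabla g(\theta_0;x),$$
where $t$ is smooth and has identity Jacobian at $\theta_0$.

*Proof.* The coefficients of the combinations are smooth, as one sees by evaluating at finitely many $x$. Along any smooth path from $\theta_0$, the vector $\nabla g$ solves a linear differential equation whose coefficients are free of $x$. It therefore equals a matrix free of $x$ times $\nabla g(\theta_0;x)$. Integration along the path gives the formula. Linear independence gives the properties of $t$. ∎

**(B) implies (b).** Apply (B) to the empirical distribution.

**(b) implies (a).** The mean of an integrable random vector lies in the convex hull of its range. So the true law agrees on $\mathcal H$ with a probability measure of finite support. Approximate its weights by rational ones. Since $S$ is positive definite, the implicit function theorem gives stationary points converging to $\theta$, at which $S$ is also positive definite. At these points the ratio equals $p$ by (b). Continuity gives $R^*=p$.

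**(a) implies (B).** Take $G$ from Lemma 1, and represent a stationary $\Lambda$ by a function $\eta$. For small $\varepsilon$, the function $c_\theta+\varepsilon\eta$ is a copula density. Under this true copula, R4 shows that $\theta$ is stationary, with
$$A=\varepsilon A(\Lambda),\qquad S=I+\varepsilon S(\Lambda).$$
By (a),
$$\operatorname{tr}[\{\varepsilon^{-1}I+S(\Lambda)\}^{-1}A(\Lambda)]=0$$
for small $\varepsilon\neq0$. The left side is rational in $\varepsilon$, so it vanishes wherever it is defined. Letting $\varepsilon\to\infty$ gives (B).

**(B) implies (c).** Let $K$ be an invertible linear combination of the matrices $\xi\xi^\top$. Lemma 2 gives a stationary $\Lambda_K$ with $V(\Lambda_K)=K$ and $A(\Lambda_K)=0$. Apply (B) to $\Lambda_K+\varepsilon\Lambda$, divide by $\varepsilon$, and let $\varepsilon\to0$. This yields
$$\operatorname{tr}\{K^{-1}A(\Lambda)\}=0\qquad\text{for every stationary }\Lambda. \tag{5}$$

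We now show that every nonempty open subset of $\Theta$ contains an open set on which the likelihood factorizes.

*Step 1: the blocks.* By Lemma 2, on a smaller open set we can use $p$ log-hazards as coordinates. In these coordinates, the standard basis vectors are hazard scores at every point. Form the graph of Lemma 3 from all hazard scores at $\theta$.

An edge persists under small changes of $\theta$. Hence the graph is constant on a box centered at a point $\theta_0$ where the number of edges is largest. Its components split the coordinates into blocks $\theta^1,\dots,\theta^m$.

*Step 2: separation.* Let $i,j$ lie in different blocks. Every log-hazard satisfies $\lambda_i\lambda_j=0$ on the box. This forces $\lambda_{ij}=0$. Otherwise the sets $\{\lambda_i=0\}$ and $\{\lambda_j=0\}$ would locally be null sets that together cover an open set. It follows that $(e^\lambda)_{ij}=0$ as well.

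Taking $\delta=0$ gives $\partial_r(\log C)_{ij}=0$ for all $r$, so $(\log C)_{ij}=0$ by (4). Every $\ell(\theta;u,\delta)$ is the sum of $\log C_\theta(u)$ and finitely many log-hazards. Hence $\ell_{ij}=0$ on $\mathcal X$, and
$$\frac{f(\theta;x)}{f(\theta_0;x)}=\prod_\alpha\frac{f(\theta^\alpha,\theta_0^{-\alpha};x)}{f(\theta_0;x)}, \tag{6}$$
where $\theta_0^{-\alpha}$ denotes the other blocks of $\theta_0$. In particular, $s_i$ and $\Delta_{ij}$ depend only on $\theta^\alpha$ when $i,j$ lie in block $\alpha$.

*Step 3: each factor is affine.* Let $i,j$ lie in block $\alpha$. By (5) and Lemma 3, every stationary functional annihilates $\Delta_{ij}$. Therefore
$$\Delta_{ij}=\sum_k\Gamma^k(\theta)s_k,$$
with smooth coefficients $\Gamma^k$ free of $x$. Differentiate in $\theta_l$, for $l$ in a block $\beta\ne\alpha$:
$$0=\sum_k\frac{\partial\Gamma^k}{\partial\theta_l}s_k+\sum_{k\in\beta}\Gamma^k(\Delta_{kl}-s_ks_l).$$
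Apply $\Lambda_\xi$, with $\xi$ the $l$-th standard basis vector. The result is $\Gamma^l=0$.

Thus $f_{ij}=\sum_{k\in\alpha}\Gamma^kf_k$. By Lemma 4, the $\alpha$-th factor in (6) has the form $1+t^\alpha(\theta^\alpha)\cdot b_\alpha(x)$, and the $t^\alpha$ are coordinates near $\theta_0$. This is (2).

**(c) implies (B).** In the coordinates of (2), the matrix $\nabla^2\ell$ is block diagonal and $\Delta$ has zero diagonal blocks. Hence $\operatorname{tr}(S^{-1}A)=0$, and (B) holds on a dense set of parameters.

At any other $\theta$, represent $\Lambda$ by a signed measure with finite support. This is possible because point evaluations span the dual of $\mathcal H$. Choose $p$ points of $\mathcal X$ whose scores at $\theta$ are linearly independent. For $\theta'$ in the dense set and near $\theta$, add masses at these points to make $\theta'$ stationary. The added masses tend to zero as $\theta'\to\theta$, and (B) follows by continuity. ∎

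### B Proof of Theorem 2

**Part (i).** Taking $\delta=0$ in (2) gives the stated form of $C_t$. Given that form, $f$ is affine in each block. So (2) holds exactly when each ratio $f(t;u,\delta)/C_t(u)$ is a product of functions of separate blocks.

Put $L=\log C_0$ and $g_\alpha=\log(1+t^\alpha\cdot b_\alpha)$. The ratios for $\delta=e_r$ and $\delta=(1,1)$ are
$$\rho_r=\partial_rL+\sum_\alpha\partial_rg_\alpha,\qquad \rho_{12}=\partial_1\partial_2L+\sum_\alpha\partial_1\partial_2g_\alpha+\rho_1\rho_2 .$$
A positive sum of functions of separate blocks is also a product of such functions exactly when at most one summand is nonconstant. The function $\partial_rg_\alpha$ is nonconstant in $t^\alpha$ exactly when $\partial_rb_\alpha\ne0$. Hence $\rho_1$ and $\rho_2$ are products if and only if F1 holds.

Assume F1, and call $\alpha$ *active* at $u$ if $\partial_rb_\alpha(u)\ne0$ for some $r$. In that case $\partial_rb_\gamma$ vanishes near $u$ for all $\gamma\ne\alpha$, so $\partial_1\partial_2g_\gamma=0$ at $u$. There are three cases.

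- If no block is active, at most one has $\partial_1\partial_2b_\alpha(u)\ne0$. Otherwise F1 would fail at a nearby point. Thus $\rho_{12}$ depends on at most one block.
- If exactly one block is active, $\rho_{12}$ depends on that block only.
- If two blocks are active, we may label them so that $\partial_1b_\alpha\ne0$ and $\partial_2b_\beta\ne0$. Then $\rho_{12}=\partial_1\partial_2L+\rho_1(t^\alpha)\rho_2(t^\beta)$, with $\rho_1$ and $\rho_2$ nonconstant. This is a product exactly when $\partial_1\partial_2L=0$.

The last case gives F2.

**Part (ii).** A linear family satisfies (2) locally with $m=1$, so it is blind.

Conversely, let an analytic family be blind, and consider a set on which it factorizes. Each $b_\alpha$ is analytic in $u$. The derivative $\partial_1b_\alpha$ is not identically zero, since otherwise R3 would give $b_\alpha=0$, contrary to R2. Two analytic functions that are not identically zero are simultaneously nonzero somewhere. So F1 forces $m=1$.

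The second $\theta$-derivatives of $C_\theta$ therefore lie in the span of the first derivatives, for a dense set of $\theta$. By R2 and continuity this holds for all $\theta$. Lemma 4 shows that the family is linear. ∎

### C Proof of Theorem 3

We begin with an observation. Let $B$ be a linear combination of first and second $\theta$-derivatives of $C_\theta$. Suppose that $\partial_1\partial_2B=0$ almost surely at the doubly uncensored observations. These have a positive density near $(1,1)$, so analyticity gives $\partial_1\partial_2B\equiv0$. Then $B$ is additive, and $B=0$ by R3. Taking $B=w\cdot\nabla C_\theta$ shows that $I(\theta,G)$ is positive definite.

**Part (i).** Put $\phi=\operatorname{tr}(I^{-1}\Delta)-v\cdot s$, with $v$ from (3). By R4, $\phi$ has mean zero and is uncorrelated with $\omega_1$ and $\omega_2$. Hence $\sigma_R^2\ge E\phi^2$. If $\sigma_R=0$, apply the observation to
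$$B=\operatorname{tr}(I^{-1}\nabla^2C_\theta)-v\cdot\nabla C_\theta .$$
It gives $B=0$, so the family is harmonic.

For the second statement, differentiate the equation in Definition 3 with respect to $u$. This gives $\operatorname{tr}(I^{-1}\Delta)=v\cdot s$ on all of $\mathcal X$. Average it over the pseudo-observations at $\hat\theta$, where the mean score is zero. With $A_n=V_n-S_n$, we obtain $\operatorname{tr}\{I(\hat\theta,G)^{-1}A_n\}=0$ with probability tending to one. On that event,
$$R_n-p=\operatorname{tr}[\{S_n^{-1}-I(\hat\theta,G)^{-1}\}A_n].$$
Both factors are $O_p(n^{-1/2})$.

**Part (ii).** Let $B_k=(u_1u_2)^k(1-u_1)(1-u_2)$ for $k=1,2,3$. For small $t\in\mathbb R^3$, the function $u_1u_2+\sum_kt_kB_k$ is a copula. Its likelihood ratio to $t=0$ is $1+t\cdot b(x)$, with $b$ bounded. Its information matrix
$$J(t)=E_0\{bb^\top/(1+t\cdot b)\}$$
is therefore analytic near $0$, and it is positive definite.

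Consider the subfamily $t=(\theta_1,\theta_2,w(\theta))$. Its information matrix is $I=P^\top J(t)P$, where $P=\partial t/\partial\theta$. The entries $I^{jk}$ of $I^{-1}$ are analytic functions of $(\theta,w,\nabla w)$, and $I^{22}>0$. By the Cauchy–Kovalevskaya theorem, the problem
$$\sum_{j,k}I^{jk}(\theta,w,\nabla w)\,w_{jk}=0,\qquad w(\theta_1,0)=\theta_1^2,\qquad w_2(\theta_1,0)=0$$
has an analytic solution near $0$. Since $\nabla^2C_\theta=B_3\nabla^2w$, the subfamily is harmonic with $v=0$.

At $\theta=0$, its first derivatives are $B_1$ and $B_2$, while $\partial^2C/\partial\theta_1^2=2B_3$. Hence it is not linear.

**Part (iii).** Fix $\theta$ and write $a=(1-u_1,1-u_2)$. Give the monomial $a_1^ka_2^l$ the weight $k+\sqrt2\,l$. Distinct monomials then have distinct weights.

The components $B_j$ of $\nabla C_\theta$ are linearly independent analytic functions that vanish when $a_1=0$ or $a_2=0$. After a linear change of parameters, we may assume that
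$$B_j=a_1^{k_j}a_2^{l_j}+\text{terms of higher weight},$$
where the pairs $(k_j,l_j)$ are distinct and $k_j,l_j\ge1$. Put $\nu_j=k_j+\sqrt2\,l_j$.

Under censoring at the fixed level $z=(1-a_1,1-a_2)$, the information matrix has entries
$$I_{ij}(a)=\int_{z_1}^1\!\!\int_{z_2}^1\frac{\partial_1\partial_2B_i\,\partial_1\partial_2B_j}{c}+\int_{z_1}^1\frac{\partial_1B_i\,\partial_1B_j}{\partial_1C}+\int_{z_2}^1\frac{\partial_2B_i\,\partial_2B_j}{\partial_2C}+\frac{B_iB_j}{C},$$
where each coordinate that is not integrated is set to its censoring level.

Take $a=(\varepsilon\sigma_1,\varepsilon^{\sqrt2}\sigma_2)$, with $\sigma\in(0,\infty)^2$. The first term is of order $\varepsilon^{\nu_i+\nu_j-1-\sqrt2}$. The other terms are smaller by a factor $O(\varepsilon)$. With $D_\varepsilon=\operatorname{diag}(\varepsilon^{\nu_j-(1+\sqrt2)/2})$, we obtain
$$D_\varepsilon^{-1}I(a)D_\varepsilon^{-1}\to M(\sigma)=\frac1{c(1,1)}\int_0^{\sigma_1}\!\!\int_0^{\sigma_2}\xi\xi^\top,\qquad \xi_j(\sigma)=k_jl_j\,\sigma_1^{k_j-1}\sigma_2^{l_j-1}.$$
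Each $M(\sigma)$ is positive definite, because the monomials $\xi_j$ are distinct.

Suppose that $A=A(\Lambda)\ne0$ for some stationary $\Lambda$. Harmonicity gives $\operatorname{tr}\{I(\theta,G)^{-1}A\}=0$ for every $G$. Along a sequence $\varepsilon\to0$, the matrices $D_\varepsilon^{-1}AD_\varepsilon^{-1}$, normalized to unit length, converge to some $A_0\ne0$. Take $G$ to be a finite mixture of the levels above and pass to the limit. This gives
$$\operatorname{tr}(K^{-1}A_0)=0$$
for every positive combination $K$ of matrices $M(\sigma)$.

The identity is rational in the coefficients, so it extends to all invertible $K$ in the span of the $M(\sigma)$. This span contains $\partial^2M/\partial\sigma_1\partial\sigma_2$, and hence every $\xi(\sigma)\xi(\sigma)^\top$.

Choose $p$ of the vectors $\xi(\sigma)$ as a basis. In that basis every coordinate of $\xi(\sigma)$ is a nonzero polynomial, so the graph of Lemma 3 is complete. Hence $A_0=0$, a contradiction.

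Thus every stationary functional annihilates $\Delta$, and the entries of $\Delta$ lie in the span of the scores. This holds at every $\theta$, so Lemma 4 shows that the family is linear. ∎

### D Proof of Theorem 4

We use the Möbius equivariance of the Cauchy family (McCullagh, 1996).

**The exact formula.** Fix $z$, and put $w=e^{2\pi\mathrm i(u_1-u_2)}$ and $\zeta=(w-z)/(1-\bar zw)=e^{\mathrm i\varphi}$. Use the local parameter $y=(z'-z)/(1-\bar zz')$. Then
$$\frac{c_{z'}}{c_z}=\frac{1-|y|^2}{|\zeta-y|^2}=1+2\operatorname{Re}(\bar y\zeta)+2\operatorname{Re}(\bar y^2\zeta^2)+O(|y|^3).$$
At $y=0$, this gives
$$s=2\begin{pmatrix}\cos\varphi\\ \sin\varphi\end{pmatrix},\qquad ss^\top=2\,\mathrm{Id}+2N,\qquad\Delta=4N,\qquad N=\begin{pmatrix}\cos2\varphi&\sin2\varphi\\ \sin2\varphi&-\cos2\varphi\end{pmatrix}.$$
Under the model $\zeta$ is uniform on the circle, so $I=2\,\mathrm{Id}$ and $\operatorname{tr}(I^{-1}\Delta)=0$. Hence the family is harmonic.

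At $z=\hat z$, the sample mean $\bar N$ has eigenvalues $\pm m_n$. Also $V_n=2(\mathrm{Id}+\bar N)$ and $S_n=2(\mathrm{Id}-\bar N)$. Therefore
$$R_n=\frac{1+m_n}{1-m_n}+\frac{1-m_n}{1+m_n}=2+\frac{4m_n^2}{1-m_n^2}.$$

**The effect of the ranks.** Let $z$ be the true value. Put $W_j=Y_{j1}-Y_{j2}$ and $\hat W_j=\hat U_{j1}-\hat U_{j2}$, both modulo one. For a smooth periodic function $g$, we claim that
$$\frac1n\sum_jg(\hat W_j)=\frac1n\sum_jg(W_j)-Eg'(W)\,(\bar Y_1-\bar Y_2)+O_p(n^{-1}), \tag{7}$$
where $\bar Y_r$ is the sample mean of the $Y_{jr}$.

Since $\max_j|\hat U_{jr}-Y_{jr}|=O_p(n^{-1/2})$, a first-order Taylor expansion has remainder $O_p(n^{-1})$. Split $g'(W_j)$ into its mean and a centered part. The mean gives the second term of (7), because the two sets of ranks have the same sum. The centered part gives V-statistics with kernels
$$\{g'(W_j)-Eg'(W)\}\{1(Y_{kr}<Y_{jr})-Y_{jr}\},\qquad r=1,2.$$
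The variable $W_j$ is independent of $Y_{j1}$, and also of $Y_{j2}$. These bounded kernels are therefore degenerate, and the V-statistics are $O_p(n^{-1})$. This proves (7).

Let $g(W)=(e^{2\pi\mathrm iW}-z)/(1-\bar ze^{2\pi\mathrm iW})$, and put $M_k=n^{-1}\sum_jg(\hat W_j)^k$. Since $g(W)$ is uniform on the circle, (7) gives $M_k=O_p(n^{-1/2})$ for $k=1,2,3$. By the Poisson integral formula,
$$Eg(W+a)^2=\Big(\frac{ze^{2\pi\mathrm ia}-z}{1-|z|^2e^{2\pi\mathrm ia}}\Big)^2=O(a^2).$$
Thus the middle term of (7) vanishes for $g^2$. By the central limit theorem, $\sqrt nM_2$ converges to a circularly symmetric complex normal variable with second absolute moment one. Hence $n|M_2|^2\to\mathcal E$ in distribution.

**The effect of estimating $z$.** In the local parameter $y$, the score equation is
$$0=\frac1n\sum_j\frac{g(\hat W_j)-y}{1-\bar y\,g(\hat W_j)}=M_1-y+\bar yM_2+O(|y|^2).$$
The derivatives of this function are uniformly bounded near $y=0$. By the inverse function theorem, it has a root $y=O_p(n^{-1/2})$.

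The two-parameter Cauchy likelihood has a unique stationary point, its maximum, when no value accounts for half or more of the observations (Copas, 1975). This condition holds with probability tending to one, because the empirical law of the $\hat W_j$ converges to a continuous law. The root therefore corresponds to $\hat z$.

Up to a common rotation, the $\zeta_j$ are the summands in the last display. Hence
$$m_n=|M_2-2yM_1+2\bar yM_3|+O(|y|^2)=|M_2|+O_p(n^{-1}).$$
So $nm_n^2\to\mathcal E$ in distribution, and the exact formula gives $n(R_n-2)\to4\mathcal E$. ∎
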